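\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The exact cost of memory\\ in fractional isoperimetric problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider isoperimetric problems with Riemann--Liouville derivatives of orders in $(0,1)$ whose terminals lie strictly outside the interval of integration. These problems reduce to pointwise minimization. Suppose that the pointwise minimizer is normal, nondegenerate, and a nonzero entire function, for instance a constant. We prove that the infimum is then not attained, and that under a bound $|y|\le M$ it is missed by $M^{-2\gamma+o(1)}$. The exponent $\gamma$ is explicit. It depends on the number of distinct orders but not on their values. The main tool is a sharp two-constants theorem for sums $\sum_j z^{\nu_j}h_j(z)$. We also obtain, in every dimension, the exact exponent of the cost of approximating a polynomial in a ball by $s$-harmonic functions supported in a concentric ball.
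\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 49K05, 26A33, 30C85, 35R11.

\section{Introduction}

A fractional action integral involves two intervals: the interval $[A,B]$ of integration, and the interval $[a,b]$ that the derivatives remember. In Agrawal's theory \cite{Agr} they coincide. Atanackovi\'c, Konjik and Pilipovi\'c \cite{AKP} allowed the memory to begin before the action and derived a system of Euler--Lagrange equations. Almeida, Ferreira and Torres \cite[Section~3.2]{AFT} extended the system to isoperimetric problems with left and right derivatives. These conditions are only necessary. They do not say what the infimum is, whether it is attained, or how large a function must be in order to come close to it.

We study these questions for $a<A<B<b$. The first fact is that, on $[A,B]$, a function and its fractional derivatives can be prescribed independently up to an arbitrarily small error. The variational problem is therefore a pointwise one, and what remains to be found is the price of the small error. Let $V$ be the infimum, and let $V(M)$ be the infimum among functions with $|y|\le M$ on $[a,b]$. Suppose that the problem contains $k$ left derivatives of distinct orders in $(0,1)$, and put $\rho=(A-a)/(B-A)$. If the pointwise minimizer is normal, nondegenerate and a nonzero entire function, we prove that
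\[
V(M)-V=M^{-2\gamma_k(\rho)+o(1)}\qquad(M\to\infty),
\]
where
\begin{equation}\label{gamma}
\gamma_k(\rho)=\frac{\omega_k(\tau)}{1-\omega_k(\tau)},\qquad
\omega_k(\tau)=\frac2\pi\arctan\sinh\frac{\tau}{2k},\qquad
\cosh\tau=1+2\rho,\quad\tau>0.
\end{equation}
The Lagrangian, the constraint and the values of the orders do not appear in the exponent. Theorem~\ref{law} gives the precise hypotheses and allows derivatives on both sides.

The qualitative side of this phenomenon is familiar in other settings. It comes from a unique continuation property that goes back to Riesz \cite{Riesz}, and that was observed in the fractional calculus of variations by Bourdin and Ferreira \cite{BF}. Dipierro, Savin and Valdinoci \cite{DSV} showed that $s$-harmonic functions are locally dense, and Bucur \cite{Bucur} proved the analogue for the Caputo derivative. For several orders, the relevant uniqueness statement is the entanglement principle of Feizmohammadi, Krupchyk and Uhlmann \cite{FKU}; see \cite{FL} for $\R^n$ and \cite{LL} for sharp decay conditions. On the quantitative side, R\"uland and Salo \cite{RS} and Garc\'ia-Ferrero and R\"uland \cite{GR} bounded the cost of an error $\epsilon$ by $\exp(C\epsilon^{-\mu})$ for targets of finite smoothness.

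As far as we know, the exact power law for entire targets is new even for one order. In that case the exponent comes from the classical two-constants theorem, the source of many power laws in analytic continuation (see \cite{GH}). With several orders one meets multivalued sums $\sum_jz^{\nu_j}h_j(z)$, which in general are not functions on any finite cover of the disc. Our central result says that they nevertheless obey the two-constants theorem of the $k$-fold cover, and no better one. Many-sheeted surfaces play a similar role for Nikishin systems \cite{NS}, although we use no result from that theory.

Section~\ref{sec:pre} collects the background, and Section~\ref{sec:main} contains the results. We prove the two-constants theorem in Section~\ref{sec:two} and compute the cost of prescribing fractional derivatives in Section~\ref{sec:cost}. The isoperimetric problem is treated in Section~\ref{sec:iso} and the fractional Laplacian in Section~\ref{sec:lap}. Section~\ref{sec:ord} discusses the role of the orders.

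\section{Preliminaries of fractional calculus and potential theory}\label{sec:pre}

\begin{defn}
For $\alpha\in\R$, the operator $D_+^\alpha$ is convolution with the distribution $x_+^{-\alpha-1}/\Gamma(-\alpha)$. It acts on distributions that vanish near $-\infty$. The operator $D_-^\alpha$ is obtained from it by the reflection $x\mapsto-x$.
\end{defn}

If $0<\alpha<1$ and $y\in C[a,b]$ is extended by zero, then in $(a,b)$ these are the left and right Riemann--Liouville derivatives:
\[
D_+^\alpha y(x)=\frac1{\Gamma(1-\alpha)}\frac d{dx}\int_a^x\frac{y(t)\,dt}{(x-t)^{\alpha}},\qquad
D_-^\alpha y(x)=\frac{-1}{\Gamma(1-\alpha)}\frac d{dx}\int_x^b\frac{y(t)\,dt}{(t-x)^{\alpha}}.
\]
We use the following standard properties \cite{SKM}. The operators $D_+^\alpha$ form a group with $D_+^0$ the identity, and they commute with convolutions. For $|\alpha|<1$ they lose at most one derivative, in $C^r$ norms on bounded intervals, on functions supported in a fixed half-line. To the right of the support of $p$,
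\begin{equation}\label{kernel}
D_+^{\nu-1}p(t)=\frac1{\Gamma(1-\nu)}\int p(x)(t-x)^{-\nu}dx,\qquad \nu\in(0,2)\setminus\{1\}.
\end{equation}
The mirror statements hold for $D_-^\alpha$. If $0\le\alpha<1$, $p\in C_c^\infty(A,B)$ and $D_-^\alpha y$ is continuous on $[A,B]$, then
\begin{equation}\label{parts}
\int_A^Bp\,D_-^\alpha y\,dx=\int_A^by\,D_+^\alpha p\,dx .
\end{equation}
Finally, put $X\phi=(x\phi)'$. Differentiating the behaviour of $D_+^\alpha$ under dilations gives
\begin{equation}\label{euler}
XD_+^\alpha=D_+^\alpha(X-\alpha).
\end{equation}

For $\nu>0$, the Gegenbauer polynomials $C_n^\nu$ satisfy $C_0^\nu=1$ and
\begin{equation}\label{geg}
(\cosh s-x)^{-\nu}=2^\nu\sum_{n\ge0}C_n^\nu(x)e^{-(n+\nu)s},\qquad |x|\le1,\ s>0 .
\end{equation}
They are orthogonal for the weight $(1-x^2)^{\nu-1/2}$, with squared norms $N_n^\nu$ comparable to $(n+1)^{2\nu-2}$. Their $C^r[-1,1]$ norms grow polynomially in $n$ \cite{Szego}. Consequently, the Gegenbauer coefficients of an entire function decay faster than any geometric sequence. All entire functions below are real on $\R$.

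Let $\DD$ be the unit disc and $S\subset(0,1)$ a compact interval. The Green potential of a finite positive measure $\mu$ on $S$ is
\[
G_\mu(\zeta)=\int\log\left|\frac{1-x\zeta}{\zeta-x}\right|d\mu(x).
\]
It vanishes on $\partial\DD$. The formula shows that $G_\mu(re^{\ii\phi})$ is even in $\phi$ and decreasing for $\phi\in[0,\pi]$, and that
\begin{equation}\label{lip}
|G_\mu(\zeta)-G_\mu(0)|\le C_S\,\mu(S)|\zeta|\qquad\text{for }|\zeta|\le\tfrac12\min S .
\end{equation}
The harmonic measure $w_S$ of $S$ is continuous on $\overline\DD$, harmonic in $\DD\setminus S$, equal to $1$ on $S$ and equal to $0$ on $\partial\DD$. It is the Green potential of a measure $\mu_S$ on $S$ without atoms. We also need the principle of descent: if $\mu_n\to\mu$ weakly on $S$, then $\liminf\min_SG_{\mu_n}\ge\inf_SG_\mu$. See \cite{ST} for these facts.

As $S$ increases to $(x_0,1)$, the number $w_S(0)$ increases to the harmonic measure at $0$ of the slit $[x_0,1)$. Mapping the slit disc onto a half-plane by
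$\zeta\mapsto\bigl(4\zeta(1+\zeta)^{-2}-4x_0(1+x_0)^{-2}\bigr)^{1/2}$,
one finds the value $\frac2\pi\arctan\frac{1-x_0}{2\sqrt{x_0}}$. For $x_0=e^{-\tau/k}$ this is $\omega_k(\tau)$.

\section{Main results}\label{sec:main}

Throughout, $a<A<B<b$. We fix orders $0<\alpha_1<\dots<\alpha_k<1$ and $0<\beta_1<\dots<\beta_{k'}<1$, with $k+k'\ge1$. The \emph{jet} of $y$ is the function
\[
[y]=\bigl(y,\ D_+^{\alpha_1}y,\dots,D_+^{\alpha_k}y,\ D_-^{\beta_1}y,\dots,D_-^{\beta_{k'}}y\bigr)\quad\text{on }[A,B].
\]
The \emph{admissible} functions may be any linear subspace of $C[a,b]$ that contains $C_c^\infty(a,b)$ and whose elements have continuous jets. One may, for instance, impose $y(a)=y(b)=0$ and continuity of the derivatives on all of $[a,b]$, as in \cite{AFT}.

\subsection{A two-constants theorem}\label{sec:two}

Let $k\ge1$, and let $\nu_1,\dots,\nu_k$ be positive numbers that are distinct modulo $1$. For $h=(h_1,\dots,h_k)$ holomorphic in $\DD$, write $|h|=\max_j|h_j|$, $\|h\|=\sup_\DD|h|$, and
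\[
H_h(s)=\sum_{j=1}^ke^{-\nu_js}h_j(e^{-s}),\qquad s=\sigma+\ii t,\quad \sigma>0 .
\]
The shift $s\mapsto s+2\pi\ii$ multiplies the $k$ terms by the distinct unimodular numbers $e^{-2\pi\ii\nu_j}$. Inverting a Vandermonde matrix, we get
\begin{equation}\label{vand}
|e^{-\nu_js}h_j(e^{-s})|\le C\max_{0\le n<k}|H_h(s+2\pi\ii n)| .
\end{equation}
It follows that, for either choice of sign,
\begin{equation}\label{rec}
|H_h(s)|\le C\max_{1\le n\le k}|H_h(s\mp2\pi\ii n)| .
\end{equation}
In the next lemma, this inequality takes the place of periodicity.

\begin{lem}\label{comp}
Let $K\subset(0,\infty)$ be a compact interval, $S=e^{-K/k}$, and $\eta>0$. There are $\varrho\in(0,1)$ and $N_0$ with the following property. Let $\mu$ be a positive measure on $S$ of mass $N\ge N_0$, let $\|h\|\le1$, and put
\[
u(s)=\log|H_h(s)|+G_\mu(e^{-s/k}).
\]
Assume that either
\begin{itemize}
\item[(a)] $G_\mu$ is continuous and $u\le0$ on $K$; or
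\item[(b)] $\mu$ is a sum of unit masses at distinct points $e^{-s_m/k}$, with $s_m\in K$ and $H_h(s_m)=0$.
\end{itemize}
Then $u\le\eta N$ on $K$, and $|h(z)|\le e^{-G_\mu(0)+\eta N}$ for $|z|\le\varrho$.
\end{lem}

\begin{proof}
We may assume that $H_h\not\equiv0$. Put $\delta=\eta/3$ and $\kappa=1/(3k+3)$. Since $\kappa<1/k$, we can fix $R$ so large that $e^{-R/(2k)}\le\frac12\min S$, $C_Se^{-R/(2k)}\le\delta$, and
\[
c_1:=\delta\bigl(\tfrac12e^{-\kappa R/2}-e^{-\kappa R}\bigr)-2C_Se^{-R/(2k)}>0 .
\]
On the rectangle $\Omega=\{0<\sigma\le R,\ |t|\le(k+\frac12)\pi\}$ consider
\[
v=u+\delta N\varphi,\qquad\varphi(s)=e^{-\kappa\sigma}\cos\kappa t .
\]
The function $\varphi$ is harmonic, and $\frac12e^{-\kappa\sigma}\le\varphi\le e^{-\kappa\sigma}$ on $\Omega$. The only points of $\Omega$ with $e^{-s/k}\in S$ are those of $K$. Hence, in case (a), $v$ is subharmonic off $K$ and $v\le\delta N$ on $K$. In case (b), the zeros of $H_h$ cancel the poles of $G_\mu$, so $v$ is subharmonic throughout. In both cases $v$ is upper semicontinuous, and $\limsup v\le\log k+\delta N$ as $\sigma\to0$. Thus $\bar v=\sup_\Omega v$ is finite. We show that $v\le\bar v-1$ on the other three sides when $N$ is large.

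Let $t=\pm(k+\frac12)\pi$. By \eqref{rec}, $|H_h(s)|\le C|H_h(s')|$ for some $s'=\sigma+\ii t'$ with $|t'|\le(k-\frac12)\pi$. The principal argument of $e^{-s/k}$ has modulus $\pi-\frac\pi{2k}$, and that of $e^{-s'/k}$ has no larger modulus. Therefore $G_\mu(e^{-s/k})\le G_\mu(e^{-s'/k})$. Moreover, $\varphi(s')-\varphi(s)\ge c_2>0$, with $c_2$ depending only on $k$ and $R$. Hence $v(s)\le\bar v+\log C-\delta c_2N$.

Now let $\sigma=R$, and put $\varrho=e^{-R/2}$. By the maximum principle for each $h_j$ and by \eqref{vand}, there is a point $s'=R/2+\ii t'$ with $|t'|\le k\pi$ such that
\begin{equation}\label{circle}
|H_h(s)|\le k\max_{|z|\le\varrho}|h(z)|\le C_R|H_h(s')| .
\end{equation}
With \eqref{lip} and the bounds on $\varphi$, this gives $v(s)\le\bar v+\log C_R-c_1N$.

For large $N$ the maximum principle now yields $\bar v\le\max(\bar v-1,\ \log k+\delta N)$. Thus $u\le v\le\log k+\delta N$ on $\Omega$, which gives the first assertion. By \eqref{circle} and \eqref{lip}, $|h|\le C_Re^{-G_\mu(0)+2\delta N}$ for $|z|\le\varrho$, which gives the second.
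\end{proof}

\begin{thm}\label{two}
Let $\tau>0$.
\begin{itemize}
\item[(i)] If $0<\omega<\omega_k(\tau)$, there are a compact interval $K\subset(0,\tau)$ and constants $\varrho,C>0$ such that, for all bounded $h$,
\[
\max_{|z|\le\varrho}|h(z)|\le C\,\|h\|^{1-\omega}\max_K|H_h|^{\omega}.
\]
\item[(ii)] Let $\omega>\omega_k(\tau)$, let $K\subset(0,\tau]$ be a compact interval, and let $1\le j\le k$. For every sufficiently small $\epsilon>0$ there is an $h$ with real Taylor coefficients such that
\[
\|h\|\le1,\qquad\max_K|H_h|\le\epsilon,\qquad|h_j(0)|\ge\epsilon^\omega .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $K$ so that $w_S(0)>\omega$ for $S=e^{-K/k}$. Normalize $\|h\|=1$ and write $\max_K|H_h|=e^{-\Lambda}$; by \eqref{vand}, $\Lambda$ is finite. If $\Lambda$ is large, apply Lemma~\ref{comp}(a) to $\mu=\Lambda\mu_S$, with $\eta$ so small that $w_S(0)-\eta\mu_S(S)>\omega$. If $\Lambda$ is below a fixed bound, the inequality holds with a suitable $C$.

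(ii) Let $S=e^{-K/k}$, so that $w_S(0)\le\omega_k(\tau)$, and put $\theta=1/\mu_S(S)$. Choose distinct points $x_1,\dots,x_n\in S$ that divide $\mu_S$ into equal parts, and let $G_n$ be the Green potential of $\sum_m\delta_{x_m}$. Then
\[
G_n(0)/n\to\theta w_S(0),\qquad\liminf\,\min_SG_n/n\ge\theta .
\]
Write $x_m=e^{-s_m/k}$, $z_m=x_m^k$, and $e_m=(e^{-\nu_1s_m},\dots,e^{-\nu_ks_m})$. We build a Blaschke--Potapov product \cite{Pot} by setting $\Theta_0=I$ and
\[
\Theta_m(z)=\Theta_{m-1}(z)\,U_m\operatorname{diag}\Bigl(\frac{z-z_m}{1-z_mz},1,\dots,1\Bigr).
\]
Here $U_m$ is a real orthogonal matrix that makes the row $e_m\Theta_{m-1}(z_m)U_m$ a multiple of $(1,0,\dots,0)$. The matrix $\Theta=\Theta_n$ is contractive in $\DD$, real on $(-1,1)$, and satisfies $e_m\Theta(z_m)=0$ for every $m$. Also
\[
|\det\Theta(0)|=\prod_mz_m=e^{-kG_n(0)} .
\]
Each column of $\Theta$ satisfies Lemma~\ref{comp}(b). Hence, for large $n$, every entry of $\Theta(0)$ has modulus at most $e^{-G_n(0)+\eta n}$. Expanding the determinant, we see that row $j$ contains an entry of modulus at least $e^{-G_n(0)-(k-1)\eta n}/k!$. Let $h$ be the column of that entry. For large $n$, the lemma gives
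\[
\max_K|H_h|\le e^{-(\theta-2\eta)n},\qquad\text{while}\qquad|h_j(0)|\ge e^{-(\theta\omega_k(\tau)+k\eta)n}.
\]
Take $\eta$ with $\theta\omega_k(\tau)+k\eta<\omega(\theta-2\eta)$, and let $n$ be the least integer with $e^{-(\theta-2\eta)n}\le\epsilon$.
\end{proof}

\subsection{The cost of prescribing fractional derivatives}\label{sec:cost}

We begin with derivatives on one side. The lemma is stated for right derivatives, and the left version follows by reflection.

\begin{lem}\label{one}
Let $k\ge1$, $0=\alpha_0<\alpha_1<\dots<\alpha_k<1$ and $\rho=(b-B)/(B-A)$. Let $\xi_0,\dots,\xi_k$ be entire.
\begin{itemize}
\item[(i)] Let $0<\gamma<\gamma_k(\rho)$ and $r\in\mathbb N$. There is a constant $C$ such that, for every $M\ge1$, some $y\in C^\infty[A,b]$ vanishing near $b$ satisfies
\[
\|y\|_{C^r[A,b]}\le CM,\qquad\max_m\|D_-^{\alpha_m}y-\xi_m\|_{C^r[A,B]}\le CM^{-\gamma}.
\]
If $\xi_i=0$ for a given $i$, one can also arrange that $D_-^{\alpha_i}y=0$ on $[A,B]$.
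\item[(ii)] Let $\gamma>\gamma_k(\rho)$, and suppose that the $\xi_m$ are not all zero. For large $M$, every $y\in C[A,b]$ with $\|y\|_{L^1(A,b)}\le M$ and with the $D_-^{\alpha_m}y$ continuous on $[A,B]$ satisfies
\[
\mathcal E(y):=\sum_{m=0}^k\|D_-^{\alpha_m}y-\xi_m\|_{L^1(A,B)}\ge M^{-\gamma}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $T=\cosh\tau=1+2\rho$ and $\omega=\gamma/(1+\gamma)$. An increasing affine change of variable multiplies each derivative by a constant. We may therefore take $[A,B]=[-c,c]$ and $b=cT$ for any convenient $c>0$. In both parts we single out an index $i$ and use the $k$ exponents
\[
\nu_m=1+\alpha_m-\alpha_i,\qquad m\ne i .
\]
They belong to $(0,2)\setminus\{1\}$ and are distinct modulo $1$.

\medskip
(i) Take $c=1$. Splitting the target into two, we may assume that $\xi_i=0$ for some $i$. We look for $y=D_-^{-\alpha_i}f$ with $f\in C_c^\infty(1,T)$. On $[-1,1]$ we then have $D_-^{\alpha_i}y=0$ and $D_-^{\alpha_m}y=D_-^{\nu_m-1}f$.

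Choose $\omega'$ and $\delta>0$ with $\omega<\omega'<\omega_k(\tau-\delta)$. Let $K$ and $\varrho$ be given by Theorem~\ref{two}(i) for $\tau-\delta$ and $\omega'$. Let $U$ be an open interval with $K':=\cosh(K+\delta)\subset U$ and $\overline U\subset(1,T)$. Consider the convex set of all vectors $(D_-^{\nu_m-1}f)_{m\ne i}$ with $f\in C_c^\infty(U)$ and $\|f\|_{C^r}\le M$. By the Hahn--Banach theorem, its distance from $(\xi_m)_{m\neq i}$ in $C^r([-1,1];\R^k)$ equals
\begin{equation}\label{dual}
\sup_{\|p\|\le1}\Bigl(\sum_{m\ne i}\langle p_m,\xi_m\rangle-M\|\Psi\|_*\Bigr),\qquad
\Psi(t)=\sum_{m\ne i}\frac{\langle p_m,(t-\cdot)^{-\nu_m}\rangle}{\Gamma(1-\nu_m)} .
\end{equation}
Here $p$ ranges over the dual space, and $\|\Psi\|_*=\sup\{\int f\Psi:f\in C_c^\infty(U),\ \|f\|_{C^r}\le1\}$.

By \eqref{geg}, $\Psi(\cosh(s+\delta))=H_h(s)$, where
\[
h_m(z)=\frac{2^{\nu_m}}{\Gamma(1-\nu_m)}\sum_{n\ge0}e^{-(n+\nu_m)\delta}\langle p_m,C_n^{\nu_m}\rangle z^n .
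\]
Since $\|h\|\le C$, Theorem~\ref{two}(i) and Cauchy's estimates give
\[
|\langle p_m,C_n^{\nu_m}\rangle|\le C(e^\delta/\varrho)^n\max_{K'}|\Psi|^{\omega'} .
\]
Expanding the entire functions $\xi_m$ in Gegenbauer series, we obtain $|\langle p_m,\xi_m\rangle|\le C\max_{K'}|\Psi|^{\omega'}$.

Let $\psi\in C_c^\infty(U)$ equal $1$ on $K'$. The function $\psi\Psi$ is bounded in every Sobolev space $W^{N,2}$, uniformly in $p$, and its $W^{-r-1,2}$ norm is at most $C\|\Psi\|_*$. Interpolating for $W^{1,2}$, with $N$ large, we get $\max_{K'}|\Psi|\le C\|\Psi\|_*^{\omega/\omega'}$. Thus \eqref{dual} is at most
\[
\sup_{\epsilon\ge0}(C\epsilon^\omega-M\epsilon)=C'M^{-\gamma}.
\]
Since $\|y\|_{C^r[-1,T]}\le C\|f\|_{C^r}$, part (i) follows.

\medskip
(ii) Choose $\omega'$ and $\delta>0$ with $\omega_k(\tau+2\delta)<\omega'<\omega$. Take $\delta_1>0$ so small that $c=1+5\delta_1$ satisfies $cT+2\delta_1\le\cosh(\tau+\delta)$. Fix $j$ and $n_0$ with $\xi_j^{(n_0)}(0)\ne0$, and fix $i\ne j$. Let $\chi\in C_c^\infty(-\delta_1,\delta_1)$ be nonnegative with integral $1$. Below, $\epsilon$ is small and the constants do not depend on it.

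\emph{Step 1: test functions.} Theorem~\ref{two}(ii) gives $h=(h_m)_{m\ne i}$ with $\|h\|\le1$, $|H_h|\le\epsilon$ on $[\delta,\tau+2\delta]$, and $|h_j(0)|\ge\epsilon^{\omega'}$. Write $h_m(z)=\sum_nh_{mn}z^n$. For $m\ne i$ define
\[
p_m^0(x)=\frac{\Gamma(1-\nu_m)}{2^{\nu_m}}(1-x^2)^{\nu_m-1/2}\sum_{n\ge0}\frac{e^{-(n+\nu_m)\delta}h_{mn}}{N_n^{\nu_m}}\,C_n^{\nu_m}(x),\qquad|x|<1,
\]
and $p_m^0=0$ elsewhere. These functions are bounded in $L^1$. By \eqref{kernel}, \eqref{geg} and orthogonality, the function $\Psi^0=\sum_{m\ne i}D_+^{\nu_m-1}p_m^0$ satisfies $\Psi^0(\cosh s)=H_h(s+\delta)$. Hence $|\Psi^0|\le\epsilon$ on $(1,\cosh(\tau+\delta)]$.

Put $p_m=\chi*p_m^0$ for $m\ne i$, and $\Psi=\chi*\Psi^0$. Put $p_i=-\psi\Psi$, where $\psi$ is smooth, equals $1$ on $(-\infty,1+2\delta_1]$ and vanishes on $[1+3\delta_1,\infty)$. All the $p_m$ are supported in $[-1-\delta_1,1+3\delta_1]$ and are bounded in every $C^r$. By the group law,
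\[
\Phi:=\sum_{m=0}^kD_+^{\alpha_m}p_m=D_+^{\alpha_i}\bigl((1-\psi)\Psi\bigr).
\]
Therefore, for every $r$,
\begin{equation}\label{test}
\|\Phi\|_{C^r(-\infty,cT+\delta_1]}\le C_r\epsilon,\qquad\Bigl|\int p_j\Bigr|\ge\epsilon^{\omega'}/C .
\end{equation}

\emph{Step 2: isolating one Taylor coefficient.} For an integer $d\ge1$, let $N=(k+1)d$ and
\[
Q(\zeta)=\prod_{\substack{0\le m\le k,\ 0\le n<d\\(m,n)\ne(j,0)}}\frac{\zeta+\alpha_m+n}{\alpha_m-\alpha_j+n}.
\]
Let $\chi_N$ be the convolution of $N$ copies of $N\chi(Nx)$, a standard device \cite[Section~1.3]{Hor}. It is supported in $(-\delta_1,\delta_1)$, has integral $1$, and satisfies $\|\chi_N^{(r)}\|_{L^1}\le(CN)^r$ for $r\le N$. We claim that, for $0\le\alpha<1$,
\begin{equation}\label{Q}
\|Q(X-\alpha)(\chi_N*\phi)\|_{C^{n_0}[-c,cT]}\le C_1^d\,\|\phi\|_{C^{n_0}[-c-\delta_1,cT+\delta_1]},
\end{equation}
where $C_1>1$ does not depend on $d$.

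To see this, suppose that $|f^{(r)}|\le\Lambda N^r$ on $[-c,cT]$ for $r\le r_0$, where $r_0\le N+n_0$. If $\lambda$ is a constant with $|\lambda|\le N$, then $(X+\lambda)f$ obeys the same bounds for $r\le r_0-1$, with $CN\Lambda$ in place of $\Lambda$. Start from $f=\chi_N*\phi$, $r_0=N+n_0$ and $\Lambda=C^N\|\phi\|_{C^{n_0}}$. The $N-1$ numerators of $Q$ then cost at most $(CN)^N$ in total. Each denominator has modulus at least $c_0(n+1)$, for some $c_0\in(0,1)$. So their product has modulus at least $c_0^N(d!)^{k+1}\ge(c_0d/e)^N$. This proves \eqref{Q}.

Set
\[
q_m=\partial^{n_0}Q(X-\alpha_m)(\chi_N*p_m)\in C_c^\infty(-c,c).
\]
By \eqref{euler}, $\sum_mD_+^{\alpha_m}q_m=\partial^{n_0}Q(X)(\chi_N*\Phi)$. Using \eqref{parts}, \eqref{test} and \eqref{Q}, we obtain
\begin{equation}\label{upper}
\Bigl|\sum_m\int q_m\xi_m\Bigr|\le CC_1^d\bigl(\mathcal E(y)+\epsilon M\bigr).
\end{equation}
On the other hand, $\int x^nX\phi=-n\int x^n\phi$ for test functions $\phi$, so that
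\[
\int x^nQ(X-\alpha_m)\phi=Q(-\alpha_m-n)\int x^n\phi .
\]
For $n<d$, the factor $Q(-\alpha_m-n)$ is $1$ if $(m,n)=(j,0)$ and $0$ otherwise. Integrate by parts $n_0$ times and expand each $\xi_m^{(n_0)}$ at $0$ up to degree $d-1$. This gives
\begin{equation}\label{lower}
\sum_m\int q_m\xi_m=(-1)^{n_0}\xi_j^{(n_0)}(0)\int p_j+O(C_1^dr_d),
\end{equation}
where $r_d$ is the largest of the Taylor remainders on $[-c,c]$. As the $\xi_m$ are entire, $r_d^{1/d}\to0$.

\emph{Step 3: conclusion.} Let $d$ be the least integer with $C_1^d\ge\epsilon^{-(\omega-\omega')}$. The error term in \eqref{lower} is then smaller than any power of $\epsilon$. From \eqref{test}, \eqref{upper} and \eqref{lower} we get
\[
\epsilon^\omega\le C_2\bigl(\mathcal E(y)+\epsilon M\bigr).
\]
The choice $\epsilon^{1-\omega}=1/(2C_2M)$ yields $\mathcal E(y)\ge M^{-\gamma}/C$. Since $\gamma>\gamma_k(\rho)$ was arbitrary, the constant can be dropped for large $M$.
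\end{proof}

We return to jets with derivatives on both sides. Write a target jet as $\xi=(\xi_0,\xi^+,\xi^-)$, where $\xi^+$ corresponds to the left derivatives and $\xi^-$ to the right ones.

\begin{defn}
For $\xi\not\equiv0$, put
\[
\gamma(\xi)=\min\Bigl\{\gamma_k\Bigl(\frac{A-a}{B-A}\Bigr),\ \gamma_{k'}\Bigl(\frac{b-B}{B-A}\Bigr)\Bigr\}.
\]
The first entry is omitted if $k=0$ or $(\xi_0,\xi^+)\equiv0$. The second is omitted if $k'=0$ or $(\xi_0,\xi^-)\equiv0$. At least one entry always remains.
\end{defn}

\begin{thm}\label{cost}
Let $\xi\not\equiv0$ have entire components.
\begin{itemize}
\item[(i)] If $0<\gamma<\gamma(\xi)$ and $r\in\mathbb N$, then for large $M$ there is a $y\in C_c^\infty(a,b)$ with
\[
\|y\|_{C^r[a,b]}\le M,\qquad\|[y]-\xi\|_{C^r[A,B]}\le M^{-\gamma}.
\]
\item[(ii)] If $\gamma>\gamma(\xi)$, then for large $M$ every admissible $y$ with $\|y\|_{L^1(a,b)}\le M$ satisfies
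\[
\|[y]-\xi\|_{L^1(A,B)}\ge M^{-\gamma}.
\]
\end{itemize}
In particular, the jets of functions in $C_c^\infty(a,b)$ are dense in $C([A,B];\R^{1+k+k'})$.
\end{thm}

\begin{proof}
Constant factors can be absorbed by changing $\gamma$ slightly. Part (ii) is Lemma~\ref{one}(ii), applied on a side where the minimum is attained.

For (i), apply Lemma~\ref{one}(i) on each side, with $r+1$ in place of $r$. This gives $y_+$ on $[a,B]$ and $y_-$ on $[A,b]$. On an omitted side, take instead $\xi_0$ times a fixed cut-off function. The differences $y_\pm-\xi_0$ are $O(M^{-\gamma})$ in $C^{r+1}[A,B]$. By Seeley's theorem \cite{Seeley} they have extensions in $C_c^\infty(a,b)$ that satisfy the same bound. Subtracting these extensions changes the fractional derivatives by $O(M^{-\gamma})$ in $C^r[A,B]$.

Both functions now equal $\xi_0$ on $[A,B]$, so together they define a function $y\in C_c^\infty(a,b)$. On $[A,B]$, its left derivatives depend only on $y_+$ and its right derivatives only on $y_-$. This proves (i). The last assertion follows by taking polynomial targets.
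\end{proof}

\subsection{The fractional isoperimetric problem}\label{sec:iso}

Let $L(x,w)$ and $g(x,w)$ be continuous on $[A,B]\times\R^{1+k+k'}$, and let $\nabla$ denote the gradient in $w$. The problem is
\begin{equation}\label{P}
\mathcal J(y)=\int_A^BL(x,[y])\,dx\longrightarrow\min,\qquad
\mathcal I(y)=\int_A^Bg(x,[y])\,dx=l,
\end{equation}
over admissible $y$. For $k=k'=1$ it is the problem of \cite[Section~3.2]{AFT}. Let $V$ be its infimum, and let $V(M)$ be the infimum under the additional condition $\max_{[a,b]}|y|\le M$.

The next theorem uses only the density of jets. The argument for part (ii) is the usual one for problems of Lyapunov type \cite{IT}.

\begin{thm}\label{point}
\begin{itemize}
\item[(i)] Let $L$ and $g$ be of class $C^1$, and let $y$ be a local minimizer or maximizer of $\mathcal J$ subject to $\mathcal I=l$, with respect to any norm. Then there is a pair $(\lambda_0,\lambda)\ne(0,0)$ such that
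\[
\lambda_0\nabla L(x,[y](x))=\lambda\nabla g(x,[y](x))\qquad\text{for all }x\in[A,B].
\]
\item[(ii)] Suppose that $\inf\mathcal I<l<\sup\mathcal I$ and $V>-\infty$. Then there is a $\lambda$ such that, with $F=L-\lambda g$,
\[
V=\lambda l+\int_A^B\inf_wF(x,w)\,dx .
\]
An admissible $y$ with $\mathcal I(y)=l$ solves \eqref{P} if and only if $[y](x)$ minimizes $F(x,\cdot)$ for every $x\in[A,B]$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The first variations $\eta\mapsto\int\nabla L\cdot[\eta]$ and $\eta\mapsto\int\nabla g\cdot[\eta]$ are linearly dependent on $C_c^\infty(a,b)$. Otherwise, the inverse function theorem for a two-parameter variation would let us raise and lower $\mathcal J$ with $\mathcal I$ fixed. So $\int(\lambda_0\nabla L-\lambda\nabla g)\cdot[\eta]=0$ for some nonzero pair and all $\eta$, and the jets $[\eta]$ are dense.

(ii) Let $\mathcal I(y_0)<l<\mathcal I(y_1)$. Divide $[A,B]$ into many equal cells. For $\theta\in[0,1]$, let $\xi_\theta$ equal $[y_1]$ on the initial fraction $\theta$ of each cell and $[y_0]$ on the rest. Uniformly in $\theta$, the pair $\bigl(\int g(x,\xi_\theta),\int L(x,\xi_\theta)\bigr)$ is as close as we wish to
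\[
(1-\theta)\bigl(\mathcal I(y_0),\mathcal J(y_0)\bigr)+\theta\bigl(\mathcal I(y_1),\mathcal J(y_1)\bigr).
\]
This remains true after a slight mollification in $x$, which makes $\theta\mapsto\xi_\theta$ continuous in the uniform norm. By density, it remains true for a polygonal path of jets of admissible functions. The intermediate value theorem gives a point of this path with $\mathcal I=l$. Passing to the limit, we find that $(l,V)$ lies on or below the chord, that is,
\[
\frac{V-\mathcal J(y_0)}{l-\mathcal I(y_0)}\le\frac{\mathcal J(y_1)-V}{\mathcal I(y_1)-l}.
\]
Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Then $\inf_y\int F(x,[y])\,dx=V-\lambda l$, where $y$ is now unconstrained.

For each $n$, the function $\min_{|w|\le n}F(x,w)$ is a uniform limit of functions $F(x,\xi(x))$ with $\xi$ a step function. Approximate $\xi$ boundedly by continuous functions, and these by jets. Letting $n\to\infty$, we see that the same infimum equals $\int\inf_wF(x,w)\,dx$. The criterion for a minimizer follows, first for almost every $x$ and then, by continuity, for every $x$.
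\end{proof}

\begin{rem}
For $k=k'=1$ and a normal extremizer, part (i) says that the derivatives of $F$ with respect to $y$, $D_+^{\alpha_1}y$ and $D_-^{\beta_1}y$ vanish separately on $[A,B]$. The fractional Euler--Lagrange system of \cite[Section~3.2]{AFT} is thus satisfied because a system of pointwise equations is.
\end{rem}

We can now prove the law announced in the Introduction.

\begin{thm}\label{law}
Let $L$ and $g$ be of class $C^2$, let $\lambda\in\R$, and put $F=L-\lambda g$. Let $\xi\not\equiv0$ have entire components and satisfy
\[
\int_A^Bg(x,\xi(x))\,dx=l,\qquad\nabla g(x,\xi(x))\not\equiv0\ \text{ on }[A,B].
\]
Suppose that, for some $c_0>0$ and all $x\in[A,B]$ and $w$,
\begin{equation}\label{nondeg}
F(x,w)-F(x,\xi(x))\ge c_0\min\bigl(|w-\xi(x)|^2,\ |w-\xi(x)|\bigr).
\end{equation}
Then $V=\int_A^BL(x,\xi(x))\,dx$, problem \eqref{P} has no solution, and
\[
\lim_{M\to\infty}\frac{\log(V(M)-V)}{\log M}=-2\gamma(\xi).
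\]
\end{thm}

\begin{proof}
Let $V_0=\int L(x,\xi)\,dx$. If $\mathcal I(y)=l$, then
\begin{equation}\label{gap}
\mathcal J(y)-V_0=\int_A^B\bigl(F(x,[y])-F(x,\xi)\bigr)dx .
\end{equation}
Put $E=|[y]-\xi|$. By \eqref{nondeg} and the Cauchy--Schwarz inequality,
\[
\mathcal J(y)-V_0\ge c_0\int_A^B\frac{E^2}{1+E}\,dx\ge\frac{c_0\|E\|_{L^1}^2}{B-A+\|E\|_{L^1}} .
\]
Theorem~\ref{cost}(ii) now gives $V(M)-V_0\ge M^{-2\gamma}$ for each $\gamma>\gamma(\xi)$ and large $M$.

For the opposite bound, let $0<\gamma<\gamma(\xi)$. By density, we can fix $\eta\in C_c^\infty(a,b)$ with $\int\nabla g(x,\xi)\cdot[\eta]\ne0$. Theorem~\ref{cost}(i) gives a $y$ with $|y|\le M/2$ and $|[y]-\xi|\le CM^{-\gamma}$. Then $|\mathcal I(y)-l|\le CM^{-\gamma}$. The derivative of $t\mapsto\mathcal I(y+t\eta)$ is bounded away from zero for small $t$, uniformly for large $M$. So $\mathcal I(y+t\eta)=l$ for some $t=O(M^{-\gamma})$, and $|y+t\eta|\le M$. Since $\nabla F(x,\xi(x))=0$, identity \eqref{gap} and Taylor's formula give $V(M)-V_0\le CM^{-2\gamma}$.

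It follows that $V=V_0$ and that the limit is as stated. A solution of \eqref{P} would give $V(M)=V$ for large $M$, contrary to the lower bound.
\end{proof}

\begin{rem}
Suppose that $L$ and $g$ do not depend on $x$. Then \eqref{nondeg} holds, with constant $\xi$, whenever $F$ grows at least linearly at infinity and has a unique global minimum point, at which its Hessian is positive definite. We do not determine the rate when the pointwise minimizer is not entire, for example when the constraint forces it to jump between two wells of $F$.
\end{rem}

\begin{example}\label{ex}
Let $[a,b]=[-1,2]$ and consider
\[
\int_0^1\bigl(y^2+(D_+^\alpha y)^2+(D_-^\beta y)^2\bigr)dx\longrightarrow\min,\qquad\int_0^1y\,dx=1 .
\]
Here $\lambda=2$, $\xi=(1,0,0)$ and $\gamma(\xi)=\gamma_1(1)=1$. For all $\alpha,\beta\in(0,1)$ we obtain
\[
V(M)=1+M^{-2+o(1)}.
\]
Now add the term $(D_+^{\alpha'}y)^2$, with $\alpha'\in(0,1)$ different from $\alpha$. The infimum is still $1$, but the exponent drops from $2$ to $2\gamma_2(1)\approx0.747$.
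\end{example}

\subsection{An extension to the fractional Laplacian}\label{sec:lap}

The same exponent governs the density theorem of \cite{DSV} and its version for several orders. Let $\mathbb B_R$ be the ball of radius $R$ centred at the origin of $\R^n$.

\begin{thm}\label{lap}
Let $n,k\ge1$, $R>1$ and $0=s_0<s_1<\dots<s_k<1$. Let $P_0,\dots,P_k$ be real polynomials on $\R^n$, not all zero. Then, as $M\to\infty$,
\[
\inf\Bigl\{\max_j\|(-\Delta)^{s_j}u-P_j\|_{L^\infty(\mathbb B_1)}:\ u\in C_c^\infty(\mathbb B_R),\ |u|\le M\Bigr\}=M^{-\gamma_k(R^2-1)+o(1)} .
\]
If $P_i=0$ for a given $i$, the same holds under the additional condition $(-\Delta)^{s_i}u=0$ in $\mathbb B_1$.
\end{thm}

\begin{proof}
Let $Y$ be a homogeneous harmonic polynomial of degree $m$, and put $q=n/2+m$. For $f\in C_c^\infty[0,\infty)$ and $0<s<1$ we have the classical radial factorization (cf.\ \cite{Rubin})
\begin{equation}\label{rad}
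(-\Delta)^s\bigl(Y(x)f(|x|^2)\bigr)=Y(x)\,(E_sD_-^sf)(|x|^2),
\end{equation}
where
\[
E_s\phi(\varrho)=\frac{4^s}{\Gamma(1-s)}\int_0^1(1-v)^{-s}v^s\,\partial_v\bigl(v^q\phi(v\varrho)\bigr)\,dv .
\]
To verify it, first take $f(\varrho)=e^{-\lambda\varrho}$, for which $D_-^sf=\lambda^sf$. The heat flow of $Ye^{-\lambda|x|^2}$ is $v^qYe^{-\lambda v|x|^2}$, with $v=(1+4\lambda t)^{-1}$. Substituting this in
\[
(-\Delta)^s=-\frac1{\Gamma(1-s)}\int_0^\infty t^{-s}\partial_te^{t\Delta}\,dt
\]
gives \eqref{rad}. For general $f$, write $f(\varrho)=e^{-\varrho}\tilde f(e^{-\varrho})$ and approximate $\tilde f$ by polynomials in $C^2[0,1]$.

The operator $E_s$ is bounded from $C^1[0,1]$ to $C[0,1]$, and it multiplies $\varrho^d$ by $4^s\Gamma(q+s+d)/\Gamma(q+d)$. Hence it is a bijection on polynomials. Moreover,
\begin{equation}\label{inv}
\phi(\varrho)=\frac{4^{-s}}{\Gamma(s)}\int_0^1(1-v)^{s-1}v^{q-1}(E_s\phi)(v\varrho)\,dv
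\end{equation}
holds for polynomials, and so for all $\phi\in C^1[0,1]$. Let $E_0$ be the identity.

Fix a basis of homogeneous harmonic polynomials that is orthogonal on the unit sphere. Each $P_j$ is a finite sum of terms $Y(x)\phi_j(|x|^2)$, with $Y$ in the basis and $\phi_j$ a polynomial. For each $Y$ put $\xi_j=E_{s_j}^{-1}\phi_j$. Apply Lemma~\ref{one}(i) with $[A,B]=[0,1]$, $b=R^2$ and $r=1$, and add the resulting functions $Y(x)y(|x|^2)$. By \eqref{rad}, this proves the upper bound, also under the additional condition.

For the lower bound, choose a $Y$ for which the $\xi_j$ are not all zero. Suppose that $u$ achieves the error $\epsilon$, and let $Y(x)f(|x|^2)$ be its component along $Y$. Then $f$ is smooth on $[0,\infty)$, vanishes beyond $R^2$, and satisfies $|f(\varrho)|\le CM\varrho^{-m/2}$. Taking this component is a weighted average over orthogonal transformations, so it commutes with $(-\Delta)^s$. Therefore
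\[
|E_{s_j}(D_-^{s_j}f-\xi_j)(\varrho)|\le C\epsilon\varrho^{-m/2},\qquad0<\varrho\le1 .
\]
Since $q>m/2$, formula \eqref{inv} gives a bound of the same form for $D_-^{s_j}f-\xi_j$. Apply Lemma~\ref{one}(ii) with $[A,B]=[\delta,1]$ and $b=R^2$, and let $\delta\to0$.
\end{proof}

\begin{example}
Take $k=1$, $P_1=0$, and a polynomial $P_0\ne0$. Consider the functions $u\in C_c^\infty(\mathbb B_R)$ that are $s$-harmonic in $\mathbb B_1$ and satisfy $|u-P_0|\le\epsilon$ there. As $\epsilon\to0$, the infimum of their maximum norms is
\[
\epsilon^{-\frac{\arcsin(1/R)}{\arccos(1/R)}+o(1)} .
\]
The exponent is the same for every dimension $n$, every $s\in(0,1)$ and every such $P_0$.
\end{example}

\subsection{Dependence on the orders}\label{sec:ord}

In \cite[Section~3.3]{AFT} the order of the derivative is treated as a further unknown. In the present setting this gains nothing at the level of $V$ or of the exponent. Under the hypotheses of Theorem~\ref{law}, neither changes when the orders move in $(0,1)$, provided that those on each side remain distinct. The $o(1)$ terms are not claimed to be uniform in the orders.

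The number of orders does matter. By \eqref{gamma}, for fixed $\rho$,
\[
\gamma_k(\rho)\sim\frac{2\operatorname{arsinh}\sqrt\rho}{\pi k}\quad(k\to\infty),
\]
and, for every $k$,
\[
\gamma_k\bigl(\sinh^2(k\operatorname{arsinh}\sqrt\rho\,)\bigr)=\gamma_1(\rho).
\]
To keep a given rate, the memory must therefore grow exponentially with the number of orders. For instance, to keep the rate $M^{-2+o(1)}$ of Example~\ref{ex} with $1$, $2$, $3$ or $4$ left derivatives, the ratio $(A-a)/(B-A)$ must be at least $1$, $8$, $49$ or $288$, respectively.

\end{document}
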